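# Crystal-Free Radios with a Wandering Gaussian Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A radio without a crystal times its pulses by an oscillator whose frequency wanders on all time scales. We model the frequency error as a stationary Gaussian process with variance below an explicit constant, and ask what it costs a frame of $k$ pulses in $M$ bins. Our answers hold for fixed $k$ and fixed error probability, up to additive constants that depend on neither $M$ nor the spectrum. For every spectrum, the receiver lacks $\log^+D$ bits about a uniformly chosen pulse pattern, where $D^2$ is the largest covariance determinant of the timing error at $k$ instants of the frame. If the phase-noise spectrum is nonincreasing and pulses must be a fixed fraction of the frame apart, the capacity is $\log\binom Mk-\log^+(\sigma_1\cdots\sigma_k)$, where $\sigma_j$ is the standard deviation of a $j$-th difference of the timing error. In the same setting, receivers that track the clock and decide each pulse on arrival lose $\sum_j\log^+\sigma_j$ bits. Timing accuracy finer than a bin is thus wasted by tracking, whereas a code can exchange it, bit for bit, for knowledge of the clock.

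## I. Introduction

Removing the crystal from a wireless node allows the whole radio to fit on one chip [1]. The transmitter then counts time with a free-running oscillator, and the receiver does not know where its bins lie. The usual remedy is to learn the clock from pilots and follow it. This is expensive for a node that can afford only a few pulses per transmission.

Shaviv, Özgür and Arbabian [2] showed that the expense can sometimes be avoided. If the clock frequency is unknown but constant, one can encode in the ratios of the intervals between pulses. Kovačević [3] proved that for $k\ge2$ pulses this asymptotically loses only $\log\zeta(k)$ bits, and proposed nonlinear changes of the time scale as a much harder open problem. In [2], following Yeung, Cai, Ho and Wagner [4], any variation within a frame is treated as jitter that stretches each interval arbitrarily within given limits.

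Real oscillators lie between these two descriptions. Their frequency changes within a frame, but in a correlated way, which is specified by a phase-noise spectrum or by Allan and Hadamard variances [5]. This leaves a basic question open. For which oscillators should the receiver give up tracking the clock, and how much does it gain?

We answer it for Gaussian frequency noise and any fixed number of pulses, allowing a small probability of error. Let $\sigma_j$ be the standard deviation, in bins, of the $j$-th difference of the timing error at lag $M/k$. Thus $\sigma_1$ measures the uncertainty in frequency, $\sigma_2$ the change of frequency, and so on. Suppose that the phase-noise spectrum is nonincreasing and that the pulses are kept a fixed fraction of the frame apart. Theorems 2 and 3 show that, up to constants, the number of bits lost is

$$
\sum_{j=1}^k\log^+\sigma_j\quad\text{with tracking},\qquad\qquad \log^+\prod_{j=1}^k\sigma_j\quad\text{with the best code and receiver}.
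$$

Theorem 1 needs neither assumption. For every spectrum, it determines the list size needed to decode a uniformly chosen pattern, and it characterizes when unrestricted codes lose only a bounded number of bits. For example, a clock that departs from every straight line by about $\sqrt M$ bins can be essentially free with five pulses (Section IV).

The patterns that could explain an observation are the integer points of a thin ellipsoid. This viewpoint is familiar from satellite positioning, where Teunissen [6] and Hassibi and Boyd [7] use the covariance determinant to assess integer ambiguity. It is also used in period estimation [8]. Closest to our setting, Gazith, Pearlman and Zackay [9] recover the rotation counts of a pulsar by lattice methods, and predict the performance by the heuristic that the number of lattice points equals the volume.

Our main task is to prove a version of this heuristic uniformly over all spectra. There are two obstacles. First, a thin ellipsoid that points in a rational direction contains far more integer points than its volume suggests. We exclude this at generic sampling times by combining the nondivergence theorem of Kleinbock and Margulis [10] with the Turán–Nazarov inequality [11]. (Metric Diophantine approximation was used earlier in communication for interference alignment [12].) Second, the actual arrival times are not generic, since they are produced by integers and by the clock itself. We handle this with a counting argument based on small deformations of the clock.

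## II. Channel Model

As in [2], the transmitter sends $k$ pulses in $M\geq 2k$ bins, and the receiver knows when the frame starts. The set of patterns is

$$
\mathcal X=\{\mathbf s\in\mathbb Z^k:\ 0=s_0<s_1<\dots<s_k\le M\}.
$$

For $0<\beta\le 1/(2k)$, let $\mathcal X_\beta$ consist of the patterns whose runs $s_i-s_{i-1}$ are all at least $\beta M$. We have $|\mathcal X_\beta|\ge (M/2k)^k$, and $|\mathcal X_\beta|/|\mathcal X|\to(1-k\beta)^k$ as $M\to\infty$. A small $\beta$ therefore excludes few patterns.

*Clock.* Time is measured in nominal bins. The relative frequency error $\nu(t)$ is a measurable, centered, stationary Gaussian process, independent of the input, with

$$
\mathbb E\,\nu(t)\nu(t')=\int e^{\mathrm i\omega(t-t')}\mu(d\omega).
$$

The spectrum $\mu$ is known to the designer. The timing error and the clock reading are

$$
W(t)=\int_0^t\nu(t')\,dt',\qquad \theta(t)=t+W(t).
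$$

A pulse is emitted when the clock first reaches its bin. The receiver observes

$$
Y_i=\phi(s_i),\qquad \phi(u)=\inf\{t\ge0:\theta(t)\ge u\},
$$

where $\inf\emptyset=\infty$. A point mass of $\mu$ at zero corresponds to the constant clock drift of [2]. We apply $W$, $\theta$ and $\phi$ to vectors coordinatewise.

Fix an error probability $0<\varepsilon\le1/2$. Throughout the paper we assume

$$
\mu(\mathbb R)\le \frac1{8\ln(4/\varepsilon)}. \tag{1}
$$

For $\varepsilon=0.01$ this permits an rms frequency error of 14%. The assumption implies $\mathbb E\nu(t)^2\le1$, and it makes the clock unlikely to stall. Indeed, the Gaussian tail bound gives

$$
\Pr(\mathcal G^c)\le\varepsilon/4,\qquad\text{where }\mathcal G=\{\theta(4M)\ge2M\}. \tag{2}
$$

On $\mathcal G$, the output lies in $\Omega=[0,4M]^k$.

*Performance measures.* For $\mathcal A\subseteq\mathcal X$, the one-shot capacity $R^*(\mathcal A)$ is the largest $\log|\mathcal C|$ over codes $\mathcal C\subseteq\mathcal A$ with average error probability at most $\varepsilon$.

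A *tracking receiver* must decide $s_j$ from $Y_1,\dots,Y_j$, for every $j$. This includes pilot-aided and decision-directed timing loops that decide each pulse on arrival. The capacity with such receivers is $R^*_{\rm tr}(\mathcal A)$.

Finally, $N^*$ is the smallest $N$ for which the receiver can output at most $N$ patterns that include a uniformly chosen $\mathbf S\in\mathcal X$ with probability at least $1-\varepsilon$.

*Notation.* Let $K(\mathbf y)$ be the covariance matrix of $W(\mathbf y)$ at deterministic times $\mathbf y$. For $\tau\geq0$, put

$$
K_\tau(\mathbf y)=K(\mathbf y)+\tau^2I,\qquad D_\tau=\max_{\mathbf y\in[0,M]^k}\sqrt{\det K_\tau(\mathbf y)},\qquad D=D_0 .
$$

Then $D\le M^k$, and $D_\tau$ is continuous and nondecreasing in $\tau$, with $D_\tau\ge\tau^k$.

We write $\|\mathbf x\|_A=(\mathbf x^{\mathsf T}A\mathbf x)^{1/2}$ and $\log^+x=\log\max(1,x)$, with logarithms to base two. Positive constants $c,C$, and those implied by $\asymp$ and $O(1)$, never depend on $M$, $\mu$ or $\tau$.

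## III. Near-Optimal Codes

### A. Arbitrary Spectrum: The Lattice of Candidates

Since $\mathbf s-\mathbf Y=W(\mathbf Y)$, the receiver should look for integer points near $\mathbf Y$ in the norm given by $K_\tau(\mathbf Y)^{-1}$. The parameter $\tau>0$ thickens the search region. The number of candidates is controlled by

$$
\lambda_\tau(\mathbf y)=\min_{\mathbf h\in\mathbb Z^k\setminus\{0\}}\|\mathbf h\|_{K_\tau(\mathbf y)} .
$$

Minkowski's theorem and Banaszczyk's transference theorem [13] give, respectively,

$$
\lambda_\tau(\mathbf y)\le\sqrt k\,(\det K_\tau(\mathbf y))^{1/(2k)}, \tag{3}
$$

$$
\min_{\mathbf s\in\mathbb Z^k}\|\mathbf u-\mathbf s\|_{K_\tau(\mathbf y)^{-1}}\le\frac{k}{2\lambda_\tau(\mathbf y)}\quad\text{for all }\mathbf u\in\mathbb R^k. \tag{4}
$$

We show that (3) is nearly an equality, first at generic times and then at the arrival times. In this subsection $C$ depends only on $k$.

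**Lemma 1.** *Let $H$ be a real $j\times k$ matrix with $1\le j\le k$, let $\tau\ge0$, and put $\psi_H(\mathbf y)=\sqrt{\det(HK_\tau(\mathbf y)H^{\mathsf T})}$. For every axis-parallel cube $B\subset\mathbb R^k$ and every $E\subseteq B$ of positive measure,*

$$
\sup_B\psi_H\le C\,(|B|/|E|)^{k^2}\sup_E\psi_H .
$$

*Proof.* The Turán–Nazarov inequality [11] states the following. If $p(t)$ is a linear combination of at most $k+1$ exponentials $e^{\mathrm i\omega t}$ with real frequencies, $J$ is an interval, and $E\subseteq J$ has positive measure, then

$$
\sup_J|p|\le C(|J|/|E|)^k\sup_E|p|.
$$

The constant does not depend on the frequencies. On at least half of $E$, the function $|p|^2$ is at most twice its mean over $E$. Applying the inequality to that part of $E$ gives

$$
\sup_J|p|^2\le C\Big(\frac{|J|}{|E|}\Big)^{2k}\frac1{|E|}\int_E|p|^2. \tag{5}
$$

Let $\Sigma$ be the measure space $(\mathbb R,\mu)$ with $k$ extra atoms of mass $\tau^2$. Define $F_i(\omega)=\int_0^{y_i}e^{\mathrm i\omega t}dt$ on $\mathbb R$, and let $F_i$ be $1$ on the $i$-th extra atom and $0$ on the others. Then $K_\tau(\mathbf y)$ is the Gram matrix of $F_1,\dots,F_k$. The integral form of the Cauchy–Binet formula gives

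$$
\psi_H(\mathbf y)^2=\frac1{j!}\int_{\Sigma^j}\Big|\det\Big(H\,[F_i(\omega_l)]_{i\le k,\,l\le j}\Big)\Big|^2 .
$$

The determinant inside is affine in each row $(F_i(\omega_l))_{l\le j}$. As a function of $y_i$ alone, it is therefore a combination of at most $k+1$ exponentials, or a locally uniform limit of such combinations if some $\omega_l=0$. Inequality (5) survives these limits and integration over $\Sigma^j$. This proves the lemma in each single variable, with exponent $k$.

We now induct on the number $n$ of free variables, with exponent $kn$. Suppose that $E$ has relative measure $e$. Let $E_1$ be the set of values of the first variable whose sections have relative measure at least $e/2$. Then $E_1$ has relative measure at least $e/2$. By induction, $\psi_H\le Ce^{-k(n-1)}\sup_E\psi_H$ on every slice above $E_1$. The one-variable inequality, applied to $E_1$, completes the step. ∎

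In particular,

$$
\sqrt{\det K_\tau(\mathbf y)}\le CD_\tau\qquad\text{for all }\mathbf y\in\Omega. \tag{6}
$$

**Lemma 2.** *For every $a>0$ there is $\delta=\delta(k,a)>0$ such that, for every $\tau>0$,*

$$
\big|\{\mathbf y\in\Omega:\lambda_\tau(\mathbf y)<\delta D_\tau^{1/k}\}\big|\le aM^k .
$$

*Proof.* A continuous function $\psi\ge0$ on $\mathbb R^k$ is called $(A,\alpha)$-good if

$$
|\{\mathbf y\in B:\psi(\mathbf y)<\delta\sup\nolimits_B\psi\}|\le A\delta^\alpha|B|
$$

for all balls $B$ and all $\delta>0$. We use the following form of [10, Theorem 5.2].

> Let $G:\mathbb R^k\to GL_k(\mathbb R)$ be continuous and let $B$ be a ball. Suppose that for every nonzero primitive subgroup $\Gamma\subseteq\mathbb Z^k$, the covolume of $G(\mathbf y)\Gamma$ in its span is $(A,\alpha)$-good and has supremum at least $1$ on $B$. Then the set of $\mathbf y\in B$ for which $G(\mathbf y)\mathbb Z^k$ has a nonzero vector shorter than $\delta$ has measure at most $C(k,A,\alpha)\,\delta^\alpha|B|$.

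Take $G=D_\tau^{-1/k}K_\tau^{1/2}$, and let $B$ be the ball circumscribed about $\Omega$. If the rows of the integer $j\times k$ matrix $H$ form a basis of $\Gamma$, the covolume is $D_\tau^{-j/k}\psi_H$. Enclosing balls in cubes, we see from Lemma 1 that it is $(C,k^{-2})$-good.

It remains to bound its supremum from below. Let $\mathbf y^*$ attain $D_\tau$, and consider a Gaussian vector with covariance $K_\tau(\mathbf y^*)$. Order the coordinates greedily, each time choosing one of largest variance given those already chosen. These conditional variances are nonincreasing and have product $D_\tau^2$. Hence

$$
\det K_\tau(y^*_1,\dots,y^*_j)\ge D_\tau^{2j/k}.
$$

Choose a set $J$ of $j$ columns with $\det H_J\neq0$. Set $\mathbf y_J=(y_1^*,\dots,y_j^*)$, and set the other coordinates to zero. Since $W(0)=0$,

$$
HK_\tau(\mathbf y)H^{\mathsf T}\succeq H_JK_\tau(\mathbf y_J)H_J^{\mathsf T}.
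$$

Since $\det H_J$ is a nonzero integer, $\psi_H(\mathbf y)\ge D_\tau^{j/k}$. The quoted theorem now gives the lemma. ∎

Lemma 2 does not apply directly to the output. The law of $\mathbf Y$ may be concentrated on a set of tiny volume. With constant drift, for instance, it is supported on finitely many rays.

The next lemma overcomes this. At a generic $\mathbf y$, inequality (4) lets us deform the clock slightly so that all $k$ readings are within $\tau$ of integers. Generic times therefore receive at least their fair share of the patterns, which leaves few patterns for the exceptional times.

**Lemma 3.** *For every $\eta>0$ there is $\Lambda=\Lambda(k,\eta)\ge1$ with the following property. Suppose that $M\ge\Lambda$, $0<\tau\le M$ and $D_\tau\ge\Lambda$. Let $\mathbf S$ be uniform on $\mathcal X$. Then the probability that $\mathcal G$ occurs and at least one of*

$$
\lambda_\tau(\mathbf Y)\ge D_\tau^{1/k}/\Lambda,\qquad \|\mathbf S-\mathbf Y\|_{K_\tau(\mathbf Y)^{-1}}\le\Lambda \tag{7}
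$$

*fails is at most $\eta$.*

*Proof.* Fix $a\in(0,1/4)$, to be chosen in terms of $k$ and $\eta$. Take $\delta$ from Lemma 2, and let

$$
\mathcal U=\{\mathbf y\in\Omega:\lambda_\tau(\mathbf y)\ge\delta D_\tau^{1/k}\}.
$$

Choose $\Lambda\ge1/a$ so large that $k/(2\delta\Lambda^{1/k})\le a^2$. The right side of (4) is then at most $a^2$ on $\mathcal U$.

*Step 1: Counting patterns.* For $b\ge0$, call $t$ a *$b$-record* if $\theta(t)-\theta(t')\ge b(t-t')$ for all $t'\in[0,t]$. Put

$$
w_b(t)=(1+\nu(t)-b)^+\,\mathbf 1\{t\text{ is a }b\text{-record}\}.
$$

The running maximum of an absolutely continuous function is absolutely continuous. Its derivative agrees almost everywhere with that of the function where the two coincide, and vanishes elsewhere. Therefore

$$
\int_0^tw_b=\max_{0\le t'\le t}\,(\theta(t')-bt'). \tag{8}
$$

The case $b=0$ gives the change of variables

$$
\int_{\{u>0:\ \phi(u)<\infty\}}f(\phi(u),u)\,du=\int_0^\infty f(t,\theta(t))\,w_0(t)\,dt\qquad(f\ge0). \tag{9}
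$$

Let $\chi(\mathbf y)=\|W(\mathbf y)\|_{K_\tau(\mathbf y)^{-1}}$. For a given clock, call $\mathbf y$ *regular* if $\mathbf y\in\mathcal U$, each $y_i$ is an $a$-record, and $\chi(\mathbf y)\le2/a$.

Let $V=\max_{[0,4M]}\theta$, and let $\mathbf Z$ be uniform on $[0,\tau]^k$ and independent of everything else. Let $n$ be the number of $\mathbf s\in\mathbb Z^k$ with $\mathbf s+\mathbf Z\in(0,V]^k$. Let $n_{\rm reg}$ count those for which $\phi(\mathbf s+\mathbf Z)$ is also regular. Clearly $n\le(V+1)^k$. By (9),

$$
\mathbb E\,n_{\rm reg}=\int_{\mathcal U}\sum_{\mathbf s\in\mathbb Z^k}Q(\mathbf s,\mathbf y)\,d\mathbf y,
$$

where

$$
Q(\mathbf s,\mathbf y)=\tau^{-k}\,\mathbb E\Big[\mathbf 1\{\mathbf y\text{ regular},\ \theta(\mathbf y)-\mathbf s\in[0,\tau]^k\}\prod_iw_0(y_i)\Big].
$$

*Step 2: Deforming the clock.* Fix $\mathbf y\in\mathcal U$ and $\mathbf s\in\mathbb Z^k$, and omit the argument $\mathbf y$ of $K$, $K_\tau$ and $\chi$. Let $\mathbf u$ lie in the Voronoi cell of $\mathbf s$ for the norm $\|\cdot\|_{K_\tau^{-1}}$. Define

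$$
\mathbf z=K_\tau^{-1}(\mathbf s-\mathbf u),\qquad X=\mathbf z\cdot W(\mathbf y),\qquad g(t)=\mathbb E[X\nu(t)].
$$

By (4), $\|\mathbf z\|_{K_\tau}\le a^2$. Consequently

$$
\mathbb EX^2\le a^4,\qquad |g|\le a^2,\qquad |X|\le a^2\chi,\qquad |\tau^2z_i|\le a^2\tau .
$$

The Cameron–Martin formula states that, for nonnegative functionals $\Phi$,

$$
\mathbb E\,\Phi(\nu)=\mathbb E\big[\Phi(\nu+g)\,e^{-X-\mathbb EX^2/2}\big].
$$

Replacing $\nu$ by $\nu+g$ has three effects.

- It adds $K\mathbf z=\mathbf s-\mathbf u-\tau^2\mathbf z$ to $\theta(\mathbf y)$.
- It changes $\chi$ by at most $\|K\mathbf z\|_{K_\tau^{-1}}\le\|\mathbf z\|_K\le a^2$.
- It turns every $2a$-record into an $a$-record, and the new $w_0$ is at least the old $w_{2a}$.

It follows that

$$
Q(\mathbf s,\mathbf y)\ge e^{-2a}\tau^{-k}\,\mathbb E\Big[\mathbf 1\{\chi\le1/a,\ \theta(\mathbf y)-\mathbf u\in[a\tau,(1-a)\tau]^k\}\prod_iw_{2a}(y_i)\Big].
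$$

The Voronoi cells have volume one and tile $\mathbb R^k$. Integrating over $\mathbf u$ in each cell and summing over $\mathbf s$ gives

$$
\sum_{\mathbf s}Q(\mathbf s,\mathbf y)\ge e^{-2a}(1-2a)^k\,\mathbb E\Big[\mathbf 1\{\chi\le1/a\}\prod_iw_{2a}(y_i)\Big]\ge\mathbb E\prod_iw_{2a}(y_i)-Ca. \tag{10}
$$

The last step uses the Cauchy–Schwarz inequality and two bounds. First, $\mathbb E\chi^2=\operatorname{tr}(K_\tau^{-1}K)\le k$, so $\Pr(\chi>1/a)\le ka^2$. Second, for every $\mathbf y\in\Omega$,

$$
\mathbb E\prod_iw_{2a}(y_i)^2\le\mathbb E(1+|\nu(0)|)^{2k}\le C .
$$

*Step 3: Few patterns remain.* Integrate (10) over $\mathcal U$. Using $|\Omega\setminus\mathcal U|\le aM^k$, the last display, and (8), we obtain

$$
\mathbb E\,n_{\rm reg}\ge\mathbb E\Big(\int_0^{4M}w_{2a}\Big)^k-CaM^k\ge\mathbb E\big((V-8aM)^+\big)^k-CaM^k .
$$

Since $V\le\int_0^{4M}(1+|\nu|)$, we have $\mathbb E(V+1)^{k-1}\le CM^{k-1}$. Together with $aM\ge1$, this gives

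$$
\mathbb E(n-n_{\rm reg})\le k(1+8aM)\,\mathbb E(V+1)^{k-1}+CaM^k\le CaM^k .
$$

On $\mathcal G$ we have $V\ge2M\geq M+\tau$, so every $\mathbf s\in\mathcal X$ is counted in $n$. With $\tilde{\mathbf Y}=\phi(\mathbf S+\mathbf Z)$, it follows that

$$
\Pr(\mathcal G,\ \tilde{\mathbf Y}\text{ not regular})\le CaM^k/|\mathcal X|\le Ca .
$$

We choose $a$ so that this is at most $\eta$.

*Step 4: Removing $\mathbf Z$.* Suppose that $\tilde{\mathbf Y}$ is regular. Then $Y_i\le\tilde Y_i$, and the record property gives $a(\tilde Y_i-Y_i)\le Z_i\le\tau$.

For deterministic times, $W(t)-W(t')$ has standard deviation at most $|t-t'|$. Hence, whenever $\|\mathbf y-\mathbf y'\|_\infty\le\tau/a$, every $\mathbf h\in\mathbb R^k$ satisfies

$$
\|\mathbf h\|_{K_\tau(\mathbf y)}\le\|\mathbf h\|_{K_\tau(\mathbf y')}+(\tau/a)\|\mathbf h\|_1\le(1+\sqrt k/a)\,\|\mathbf h\|_{K_\tau(\mathbf y')} .
$$

The norms at $\mathbf Y$ and $\tilde{\mathbf Y}$ thus agree within a factor $1+\sqrt k/a$, and so do their duals. Moreover,

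$$
\mathbf S-\mathbf Y=W(\tilde{\mathbf Y})+(\tilde{\mathbf Y}-\mathbf Y-\mathbf Z).
$$

In the norm given by $K_\tau(\tilde{\mathbf Y})^{-1}$, the two terms are at most $2/a$ and $\sqrt k/a$. Since $\tilde{\mathbf Y}\in\mathcal U$, both inequalities in (7) follow after enlarging $\Lambda$. ∎

### B. Arbitrary Spectrum: The Cost of the Clock

We need two more lemmas. The first is a packing bound, proved by the argument behind Rice's formula.

**Lemma 4.** *Let $1\le j\le k$, and let $U\subseteq[0,4M]^j$ be a Borel set on which $\sqrt{\det K}\ge d>0$. Suppose that each $\mathbf y$ is measurably assigned a list $\mathcal L(\mathbf y)$ of at most $N$ vectors of $j$ positive integers. Then*

$$
\sum_{\mathbf s}\Pr\big(\phi(\mathbf s)\in U,\ \mathbf s\in\mathcal L(\phi(\mathbf s))\big)\le C(k)\,NM^j/d .
$$

*Proof.* It suffices to show that, on the open set $\{\mathbf y\in(0,\infty)^j:\det K(\mathbf y)>0\}$, each $\phi(\mathbf s)$ has density at most $C/\sqrt{\det K(\mathbf y)}$.

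Let $\mathbf Z$ be independent and uniform on $[0,1]^j$, and let $0<\tau<1$. By (9), the density of $\phi(\mathbf s-\tau\mathbf Z)$ at $\mathbf y$ is at most

$$
\tau^{-j}\,\mathbb E\Big[\mathbf 1\{\mathbf s-\theta(\mathbf y)\in[0,\tau]^j\}\prod_i|1+\nu(y_i)|\Big].
$$

Given $W(\mathbf y)=\mathbf x$, each $\nu(y_i)$ is Gaussian with variance at most one, and its mean is at most $r=\|\mathbf x\|_{K(\mathbf y)^{-1}}$ in absolute value. The display is therefore at most

$$
C\sup_{r\geq0}\frac{(1+r)^je^{-r^2/2}}{\sqrt{\det K(\mathbf y)}}\le\frac{C}{\sqrt{\det K(\mathbf y)}} .
$$

The function $\phi$ is left-continuous, so $\phi(\mathbf s-\tau\mathbf Z)\to\phi(\mathbf s)$ as $\tau\downarrow0$. Fatou's lemma transfers the bound to open sets, and outer regularity extends it to Borel sets. ∎

**Lemma 5.** *Partition $\mathcal A\subseteq\mathcal X$ into at most $p$ classes. Suppose that a receiver that is told the class decodes a uniform element of $\mathcal A$ with error probability at most $\varepsilon/2$. Then some class has at least $|\mathcal A|/(2p)$ elements and average error probability at most $\varepsilon$.*

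*Proof.* The classes with at least $|\mathcal A|/(2p)$ elements have total probability at least $1/2$. Their weighted average error probability is thus at most $\varepsilon$. ∎

Our codes are defined by a single congruence modulo a prime $p\asymp\max(1,D)$:

$$
\mathcal C=\{\mathbf s\in\mathcal X_\beta:\ \mathbf q\cdot\mathbf s\equiv r\pmod p\}. \tag{11}
$$

**Theorem 1.** *There is $C=C(k,\varepsilon)$ such that the following hold for every $M\ge2k$ and every spectrum satisfying (1).*

*(a) The list size satisfies $\ |\log N^*-\log^+D|\le C$.*

*(b) For every $0<\beta\le1/(2k)$,*

$$
R^*(\mathcal X)\ge R^*(\mathcal X_\beta)\ge\log\binom Mk-\log^+D-C .
$$

*(c) If $R^*(\mathcal X)\ge\log\binom Mk-b$, then $D$ is at most a constant depending only on $k$, $\varepsilon$ and $b$.*

By (b) and (c), along any sequence of frame sizes and spectra, the loss relative to a perfect clock stays bounded if and only if $D$ does. To decode (11), the receiver finds the integer solution of the congruence that is closest to $\mathbf Y$ in the norm given by $K_\tau(\mathbf Y)^{-1}$. This is one closest-vector problem in dimension $k$, and no estimate of the clock is formed.

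*Proof of Theorem 1.* If $M$ is below the constant $\Lambda$ in use, then $|\mathcal X|$, $N^*$ and $D$ are bounded and the claims are trivial. So assume $M\ge\Lambda$.

*Achievability.* Apply Lemma 3 with $\eta=(2k)^{-k}\varepsilon/8$. Choose $\tau$ with

$$
0<\tau\le\Lambda,\qquad \Lambda\le D_\tau\le2\max(\Lambda,D). \tag{12}
$$

If $D\ge\Lambda$, any sufficiently small $\tau$ will do. Otherwise we solve $D_\tau=\Lambda$, which forces $\tau^k\le\Lambda$.

Call an outcome *typical* if $\mathcal G$ and (7) hold. Since $|\mathcal X_\beta|\ge(2k)^{-k}|\mathcal X|$, an outcome is atypical with probability at most $\varepsilon/4+\varepsilon/8$, whether $\mathbf S$ is uniform on $\mathcal X$ or on $\mathcal X_\beta$.

Define

$$
\mathcal E=\{\mathbf x:\|\mathbf x\|_{K_\tau(\mathbf Y)^{-1}}\le\Lambda\},\qquad\mathcal L=\mathbb Z^k\cap(\mathbf Y+\mathcal E).
$$

For a typical outcome, $\mathbf S\in\mathcal L$ and $\mathcal L-\mathbf S\subseteq2\mathcal E$. By (4) and (7), the Voronoi cell of the origin lies in $k\mathcal E$. Comparing volumes and using (6) and (12), we get

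$$
|\mathcal L|\le|\mathbb Z^k\cap2\mathcal E|\le\operatorname{vol}((k+2)\mathcal E)\le N,\qquad N:=C(k,\varepsilon)\max(1,D). \tag{13}
$$

This proves the upper bound on $N^*$.

Now take a prime $p\in[8N/\varepsilon,16N/\varepsilon]$, and draw $\mathbf q$ uniformly from $(\mathbb Z/p\mathbb Z)^k$. For a typical outcome, $2\mathcal E$ contains no nonzero vector of $p\mathbb Z^k$. Otherwise, by convexity, it would contain $p+1>N$ integer points. Each wrong member of $\mathcal L$ therefore has the same value of $\mathbf q\cdot\mathbf s \bmod p$ as $\mathbf S$ with probability $1/p$.

Hence, for some $\mathbf q$, a receiver that is told this value errs with probability at most $3\varepsilon/8+N/p\le\varepsilon/2$. Lemma 5 gives a code (11) with at least $|\mathcal X_\beta|/(2p)$ words. This proves (b).

*Converse.* Let $b\ge0$, and apply Lemma 3 with $\eta=2^{-b}/8$. We may assume $D\ge\Lambda$. Put $d=D/(\sqrt k\Lambda)^k$. By (3) and (7), for all small $\tau>0$,

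$$
\Pr\big(\mathcal G,\ \sqrt{\det K_\tau(\mathbf Y)}<d\big)\le\eta .
$$

These events increase as $\tau\downarrow0$, so the bound also holds for $\tau=0$. Let $U=\{\mathbf y\in\Omega:\sqrt{\det K(\mathbf y)}\ge d\}$.

Suppose that the input is uniform on a set of at least $2^{-b}|\mathcal X|$ patterns. Then $\Pr(\mathbf Y\notin U)\le\varepsilon/4+1/8\le1/4$. If lists of size $N$ succeed with probability at least $1-\varepsilon\ge1/2$, Lemma 4 gives

$$
\frac14\le\frac{CNM^k}{2^{-b}|\mathcal X|\,d}.
$$

Thus $D\le C(k,b)N$. Taking $b=0$ completes (a), and taking $N=1$ proves (c). ∎

### C. Nonincreasing Phase-Noise Spectrum

We say that the phase-noise spectrum is *nonincreasing* if

$$
\mu(d\omega)=\mu_0\,\delta_0(d\omega)+\omega^2P(|\omega|)\,d\omega, \tag{14}
$$

where $\delta_0$ is the unit mass at zero and $P$ is nonincreasing on $(0,\infty)$. This covers any sum of constant drift, white and flicker phase noise, and white, flicker and random-walk frequency noise, with the power laws flattened at low frequency and cut off at high frequency as needed. It excludes spectral peaks away from zero.

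Define

$$
\sigma_j^2=\operatorname{Var}\sum_{i=0}^j(-1)^{j-i}\binom ji\,W(iM/k),\qquad j=1,\dots,k .
$$

Then $\sigma_1$ is the rms time interval error over $M/k$ bins. The Allan and Hadamard variances at that averaging time are $k^2\sigma_2^2/(2M^2)$ and $k^2\sigma_3^2/(6M^2)$. In the proofs we use the nonincreasing sequence $m_j\ge0$ given by

$$
m_j^2=\mu_0M^2\,\mathbf 1\{j=1\}+\int_{\mathbb R}\min(1,M|\omega|)^{2j}P(|\omega|)\,d\omega .
$$

**Lemma 6.** *Assume (14). Let $1\le j\le k$, and let $0=y_0<y_1<\dots<y_j\le4M$ have gaps at least $\rho M$. With constants depending only on $k$ and $\rho>0$:*

*(i) Polynomial extrapolation of $W(y_j)$ from $W(y_0),\dots,W(y_{j-1})$ has coefficients at most $C$ in absolute value, and rms error at most $Cm_j$.*

*(ii) Every linear predictor of $W(y_j)$ from these values has rms error at least $cm_j$.*

*Consequently $\sigma_j\asymp m_j$, $\ \sqrt{\det K(y_1,\dots,y_j)}\asymp m_1\cdots m_j$, and $D\asymp m_1\cdots m_k$.*

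*Proof.* A prediction error has the form $\sum_{i=0}^j\ell_iW(y_i)$ with $\ell_j=1$. Since $W(0)=0$, we may choose $\ell_0$ so that $\sum_i\ell_i=0$. With $f(x)=\sum_i\ell_ie^{\mathrm ixy_i/M}$, the variance is

$$
\mu_0\Big(\sum_i\ell_iy_i\Big)^2+\int_{\mathbb R}|f(M\omega)|^2P(|\omega|)\,d\omega .
$$

For $j=1$, the first term is $\mu_0y_1^2\asymp\mu_0M^2$.

For (i), Lagrange's formula bounds the coefficients. They annihilate polynomials of degree below $j$. Hence $|f(x)|\le C\min(1,|x|)^j$, and the first term vanishes for $j\ge2$.

For (ii), note that $P$ is almost everywhere a positive mixture of indicators of intervals $(0,B)$. It therefore suffices to prove

$$
\int_{-B}^B|f|^2\ge c\min(B,B^{2j+1})\qquad\text{for all }B>0. \tag{15}
$$

The Vandermonde matrix of the nodes $y_i/M$ has bounded inverse. So one of the Taylor coefficients of $f$ of degree at most $j$ has size at least $c\|\boldsymbol\ell\|_2$. By equivalence of norms on polynomials, for $B\le1$ the Taylor polynomial of degree $j$ has rms value at least $c\|\boldsymbol\ell\|_2B^j$ on $[-B,B]$. The remainder is at most $C\|\boldsymbol\ell\|_2B^{j+1}$. Since $\|\boldsymbol\ell\|_2\ge1$, this proves (15) for small $B$.

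Expanding the square gives $\int_{-B}^B|f|^2\ge(2B-C)\|\boldsymbol\ell\|_2^2$, which proves (15) for large $B$. The intermediate range follows because the integral increases with $B$.

The claim about $\sigma_j$ is the case of equally spaced nodes. The determinant is the product of the successive conditional variances. Finally, the increasing vectors in $[0,M]^k$ with gaps at least $M/(2k)$ form a set of measure $(M/2)^k/k!$. Lemma 1, applied to this set, gives the claim about $D$. ∎

**Theorem 2.** *Under (1) and (14), for all $M\geq2k$ and $0<\beta\le1/(2k)$,*

$$
R^*(\mathcal X_\beta)=\log\binom Mk-\log^+(\sigma_1\sigma_2\cdots\sigma_k)+O(1),
$$

*where the constant depends only on $k$, $\varepsilon$ and $\beta$.*

Thus $k$ measurable variances determine the capacity to within a constant, and the codes (11) attain it.

*Proof of Theorem 2.* Achievability follows from Theorem 1(b) and Lemma 6. For the converse, let

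$$
\mathcal H=\Big\{\int_0^{4M}(1+\nu)^2\le64M/\varepsilon\Big\}.
$$

Markov's inequality gives $\Pr(\mathcal H^c)\le\varepsilon/8$. On $\mathcal G\cap\mathcal H$, for $\mathbf s\in\mathcal X_\beta$ and $Y_0=0$, the Cauchy–Schwarz inequality gives

$$
\beta M\le\int_{Y_{i-1}}^{Y_i}(1+\nu)\le\sqrt{(Y_i-Y_{i-1})\,64M/\varepsilon}.
$$

So the arrival times satisfy the hypothesis of Lemma 6 with $\rho=\beta^2\varepsilon/64$.

Let $\mathcal C\subseteq\mathcal X_\beta$ be a code. Suppose that its decoder recovers $s_1,\dots,s_j$ from $Y_1,\dots,Y_j$ with probability at least $1-\varepsilon$, and that $m_1\cdots m_j>0$. Each prefix of length $j$ is shared by at most $M^{k-j}$ codewords. Apply Lemma 4 with $N=1$ to the set of separated times in Lemma 6. We obtain

$$
\frac14\le1-\varepsilon-\frac{3\varepsilon}8\le\frac{M^{k-j}}{|\mathcal C|}\cdot\frac{CM^j}{m_1\cdots m_j}.
$$

Hence

$$
|\mathcal C|\,m_1\cdots m_j\le CM^k, \tag{16}
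$$

which also holds trivially when the product vanishes. The case $j=k$, together with $|\mathcal C|\le\binom Mk\asymp M^k$, proves the converse. ∎

### D. Nonincreasing Phase-Noise Spectrum and a Tracking Receiver

A tracking receiver can extrapolate the timing error from the pulses it has already decoded. It then needs the allowed positions of the $j$-th pulse to be spaced by about $\max(1,\sigma_j)$. The next theorem shows that no tracking receiver does substantially better.

**Theorem 3.** *Under the assumptions of Theorem 2, and with the same dependence of the constants,*

$$
R^*_{\rm tr}(\mathcal X_\beta)=\log\binom Mk-\sum_{j=1}^k\log^+\sigma_j+O(1).
$$

*Consequently, with $1/0=\infty$,*

$$
R^*(\mathcal X_\beta)-R^*_{\rm tr}(\mathcal X_\beta)=\min\Big\{\sum_{j=1}^k\log^+\sigma_j,\ \sum_{j=1}^k\log^+\frac1{\sigma_j}\Big\}+O(1).
$$

The first sum is the synchronization overhead. The second is the total timing accuracy in excess of one bin. If $\sigma_k\ge1$, the excess is bounded and tracking is optimal to within a constant. Otherwise each bit of excess accuracy recovers one bit of overhead, until none is left.

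*Proof of Theorem 3.* For a tracking receiver, (16) holds for every $j$, and trivially for $j=0$. Since $m_j$ is nonincreasing,

$$
\max_{0\le j\le k}m_1\cdots m_j=\prod_{j=1}^k\max(1,m_j).
$$

This proves the converse.

For achievability, let $\mathbf S$ be uniform on $\mathcal X_\beta$, and take $\Lambda$ and $\tau$ as in (12). With probability at least $1-\varepsilon/2$, the outcome is typical and $\mathcal H$ holds. In that case let $\boldsymbol\ell=(\ell_1,\dots,\ell_j,0,\dots,0)$, with $\ell_j=1$, be the coefficients of the extrapolation error at the nodes $0,Y_1,\dots,Y_j$. By (7), Lemma 6(i) and $\tau\le\Lambda$,

$$
\Big|\sum_{i=1}^j\ell_i(S_i-Y_i)\Big|\le\|\boldsymbol\ell\|_{K_\tau(\mathbf Y)}\,\|\mathbf S-\mathbf Y\|_{K_\tau(\mathbf Y)^{-1}}\le r_j,\qquad r_j:=C\max(1,m_j).
$$

The coefficients depend only on $Y_1,\dots,Y_j$. Given these times and $S_1,\dots,S_{j-1}$, the position $S_j$ lies in a known interval of length $2r_j$. It is therefore determined by its residue modulo $p_j=\lfloor2r_j\rfloor+1$.

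Partition $\mathcal X_\beta$ by these $k$ residues. Lemma 5 gives a code with a tracking receiver and at least $|\mathcal X_\beta|/(2p_1\cdots p_k)$ words. This proves the first formula. The second follows from Theorem 2 and the identity $A-(A-B)^+=\min(A,B)$. ∎

## IV. Examples

We evaluate the formulas for two families of oscillators. In both, $k$ and $\kappa>0$ are fixed, $M\to\infty$, and the frequency variance is of constant order and satisfies (1).

The first has constant drift and white phase noise of rms value $M^{-\kappa}$. That is, $\mu_0\asymp1$, and $P$ is constant on $(0,1)$ and zero beyond. The second wanders smoothly with coherence time $M^{1+\kappa}$. That is, $\mu_0=0$, and $P$ is constant on $(0,M^{-1-\kappa})$ and zero beyond. Computing $m_j$ gives the following coefficients of $\log M$.

| Oscillator | Order of $\sigma_j$ | $R^*(\mathcal X_\beta)$ | $R^*_{\rm tr}(\mathcal X_\beta)$ |
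|---|---|---|---|
| Drift and white phase noise | $M$ for $j=1$, then $M^{-\kappa}$ | $\min\{k,(k-1)(1+\kappa)\}$ | $k-1$ |
| Smooth wander | $M^{1-(j-1)\kappa}$ | $\min\{k,\kappa\binom k2\}$ | $\sum_{j=0}^{k-1}\min(1,j\kappa)$ |

The first row shows that the gain found in [2] survives timing noise. For $k\ge2$, the whole pilot pulse is recovered exactly when the noise is $O(M^{-1/(k-1)})$ bins.

In the second row, the loss is bounded exactly when $\kappa(k-1)\ge2$. Take $\kappa=1/2$ and $k=5$. The nonlinear part of the timing error is of order $\sqrt M$ bins, yet the capacity is $5\log M+O(1)$. Tracking achieves $3.5\log M+O(1)$.

Describing this oscillator by worst-case jitter would require a jitter ratio $\xi\ge1+cM^{-1/2}$. By [2, Theorem 3], a zero-error code then has at most $(1+\log M/\log\xi)^k$ words, even without drift. This is at most $(2.5+o(1))\log M$ bits, about half the capacity.

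The minimum run length in Theorem 2 cannot simply be dropped. Take smooth wander with coherence time $M$, and $k=2$. Then $R^*(\mathcal X_\beta)=O(1)$. However, a frame of $\lfloor M^{1/3}\rfloor$ bins has $\sigma_1\sigma_2=O(1)$, so $R^*(\mathcal X)\ge\frac23\log M-O(1)$. For such an oscillator the transmitter should shorten its frame, and Theorem 2 gives the rate for each choice of length.

## V. Conclusion

For a fixed number of pulses and a stationary Gaussian frequency error satisfying (1), one covariance determinant gives the receiver's ambiguity about a uniformly chosen pattern, up to a constant factor, for every spectrum. For nonincreasing phase-noise spectra and separated pulses, this yields the capacity both with and without tracking, to within a constant number of bits. Coding beats tracking by the smaller of the synchronization overhead and the excess timing accuracy.

Our constants are not optimized, so the results do not give numerical rates for frames as short as 64 bins. It remains open to obtain a bounded gap per pulse as $k$ grows, and to find the capacity when pulses may cluster on several scales. Our results concern small error probability, and they do not settle the zero-error problem posed in [2].
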